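# JUMP CURVES THAT DIFFERENCE KERNEL DETECTORS CAN AND CANNOT SEE

Claude

*Autonomous unpublished manuscript*

**Abstract**

A difference kernel procedure flags a design point when two one-sided averages, over windows of length $p_n$, differ by at least a threshold $u_n$. We ask whether it can overlook an entire jump curve. The design is a regular grid, and the threshold is assumed to dominate the noise and the discretization error. For surfaces that are Lipschitz off their jump set, two search directions give strong consistency in Hausdorff distance, singular points included, if $u_n/p_n$ dominates the Lipschitz constant and the $p_n$-neighborhood of the jump set has area $o(p_n/u_n)$. For $u_n=p_n^\gamma$, $0<\gamma<1$, this covers upper box dimensions below $1+\gamma$. That bound is sharp for smooth kernels and windows that are neither too narrow nor too elongated. With point samples and windows that are not too narrow, some continuous jump curve produces no detections at all large sample sizes if and only if $u_n/p_n\to\infty$. With pixel averages, gradually shrinking windows and $u_n\asymp\omega(p_n)$ for a modulus of continuity $\omega$, the criterion becomes $\int_0^1\omega(t)^2dt/t=\infty$. None of these criteria changes when more directions are searched.

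**Key Words:** Box dimension; Edge detection; Hausdorff distance; Jump regression surface; Lacunary series; Singular points; Smooth sets; Sobel edge detector.

## 1 Introduction

This article studies which jump location curves (JLCs) of a regression surface can be found by thresholding differences of local averages. Such differences underlie the Sobel edge detector and many statistical jump detectors. Their theory mostly concerns regular curves, although the outlines of coasts, clouds and porous materials are often modeled as curves of infinite length.

Several kinds of regularity have been assumed in the literature. Korostelev and Tsybakov (1993) estimated boundaries that are graphs of Hölder functions. Müller and Song (1994) and Qiu (1997) used kernel differences together with a search over boundaries or directions. Henneuse (2024) obtained nearly minimax Hausdorff rates for a histogram method, allowing corners and crossings, when the jump set has positive $\mu$-reach and the jump sizes are bounded below. Gunsilius and Van Dijcke (2025) treated jump sets of finite length by a variational method. Lachièze-Rey and Vega (2016) recovered certain self-similar boundaries from noiseless labels under density conditions. These works give sufficient conditions for the success of their estimators. We know of no characterization of the tunings under which a detector can miss a whole curve.

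The question arises from Qiu (2002), whose procedure searches only two directions. He proved its consistency away from *singular points*, which include the points where a JLC is not a Lipschitz graph over either axis. He also noted that searching $m$ directions shrinks the singular set. A continuous curve, however, can be singular at every point for every $m$. Is such a curve detected anyway? Or can a fixed jump, running across the whole image, escape detection at every large sample size?

Both things happen. Theorem 3.1 proves consistency under a condition on the area near the jump set, with no condition on its shape and no points excluded. Theorem 3.2 identifies a critical dimension. Theorem 3.3 characterizes, for windows that are not too narrow, the thresholds that admit an invisible curve under point sampling. Every tuning allowed by Qiu's consistency theorem is among them. Theorem 4.1 gives a different characterization when the observations are pixel averages.

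Some of the ideas have earlier sources. Making a two-valued image look like a gradual ramp is the principle of dithering (Roberts 1962). Sets with nearly equal densities on adjacent cubes are the *smooth sets* of Hungerford (1988), built on a construction of Kahane (1969); see also Aleksandrov, Anderson and Nicolau (1999) and Nicolau and Seco (2011). The square integrability condition in Section 4 is classical in that subject (Stein and Zygmund 1964; Kahane 1969). The detection half of Theorem 4.1 adapts the principle that an integer-valued function of vanishing mean oscillation is constant (see Bourgain, Brezis and Mironescu 2015). The new point in the other half is that, whenever the condition fails, the smooth set can be the region under a single continuous graph, with control over elongated windows in all orientations.

Section 2 describes the procedure. Section 3 treats consistency and its failure, and Section 4 treats invisibility under pixel averaging. Section 5 lists some limitations. The proofs are in the Appendix.

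## 2 The Jump Detection Procedure

Let $\Omega=[0,1]^2$ and $n=N^2$. For $1\le i,j\le N$, the design point $z_{ij}=(i/N,j/N)$ belongs to the pixel $\Delta_{ij}=((i-1)/N,i/N]\times((j-1)/N,j/N]$. For a bounded measurable function $f$, we observe

$$Z_{ij}=f_{ij}+\varepsilon_{ij}.\tag{2.1}$$

Under *point sampling*, which is the model of Qiu (2002), $f_{ij}=f(z_{ij})$. Under *pixel averaging*, $f_{ij}=n\int_{\Delta_{ij}}f$.

Let $K_1$ and $K_2$ be probability densities that vanish outside $[-1/2,1/2]\times[-1,0]$ and $[-1/2,1/2]\times[0,1]$, respectively, and are Lipschitz on those rectangles. An *orientation* is an orthonormal pair $\theta=(e',e)$, and $e$ is its search direction. For either kernel $K$ and window widths $h_n,p_n$, put

$$K_{n,\theta}(v)=\frac1{h_np_n}K\Big(\frac{v\cdot e'}{h_n},\frac{v\cdot e}{p_n}\Big),\qquad \psi_{n,\theta}=(K_2)_{n,\theta}-(K_1)_{n,\theta}.$$

For an array $Y=(Y_{ij})$, define

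$$S_{n,\theta}Y(z)=\frac1n\sum_{i,j}\psi_{n,\theta}(z_{ij}-z)Y_{ij}.$$

Fix a set $\Theta$ of orientations containing two with non-parallel search directions. Let $\Omega_n$ consist of the points of $\Omega$ farther than $b_n=(h_n^2/4+p_n^2)^{1/2}$ from $\partial\Omega$. The detected jumps are

$$\hat D_n=\Big\{z_{ij}\in\Omega_n:\ \sup_{\theta\in\Theta}|S_{n,\theta}Z(z_{ij})|\ge u_n\Big\}.\tag{2.2}$$

The two coordinate orientations give Qiu's main procedure. Rotating the windows through $m$ angles gives his generalized procedure, and $\Theta$ may also contain all orientations.

The following assumptions are in force for the procedure (2.2) throughout.

**(A 2.1)** $h_n\le p_n\to0$, $u_n\to0$ and $Nh_nu_n\to\infty$. Either $h_n/p_n\to0$ or $K_1(x,y)=K_2(x,-y)$.

**(A 2.2)** There is a constant $\rho<1$ such that, almost surely for all large $n$, $|S_{n,\theta}\varepsilon(z_{ij})|\le\rho u_n$ for all $\theta\in\Theta$ and $z_{ij}\in\Omega_n$.

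**Remark 2.1** Assumption (A 2.2) says that pure noise stays below the threshold. For i.i.d. centered sub-Gaussian errors, it holds for every $\Theta$ if $u_n\ge C_0\{\log n/(nh_np_n)\}^{1/2}$ with $C_0$ large enough. This is checked in Appendix A.

## 3 Strong Consistency and Invisible Curves

Write $d_H$ for the Hausdorff distance, $|\cdot|$ for the Lebesgue measure of a set, and $D^r$ for the $r$-neighborhood of $D$ in the plane. The next assumption says that $D$ is the jump set of $f$.

**(A 3.1)** $D\subset\Omega$ is closed and nonempty, and

(i) $|f(z)-f(z')|\le L|z-z'|$ whenever the segment from $z$ to $z'$ misses $D$;

(ii) for each open disc $B$ centered on $D$, no continuous function on $B\cap(0,1)^2$ agrees with $f$ off $D$.

This allows crossings, cusps, infinitely many JLCs and jump sizes that fade to zero.

**Theorem 3.1** Under either sampling scheme, assume (A 3.1), $\liminf u_n/p_n>3L/(1-\rho)$, and

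$$|D^{p_n}|=o(p_n/u_n).\tag{3.1}$$

Then $d_H(\hat D_n,D)\to0$ almost surely.

The proof is in Appendix B.

**Remark 3.1** A finite union of rectifiable curves has $|D^r|=O(r)$, so it always satisfies (3.1). Its singular points therefore need not be removed, and with mirror-image kernels the windows need not be elongated. If $u_n=\lambda p_n$ with a constant $\lambda>3L/(1-\rho)$, then (3.1) holds for every closed jump set of area zero.

To describe failures, we use *graph surfaces*

$$f=f_0+f_1I_E,\qquad E=\{(x,y):y<g(x)\}.\tag{3.2}$$

Here $g:[0,1]\to[1/4,3/4]$ is continuous, $f_0$ and $f_1$ are Lipschitz on $\Omega$, and $f_1$ has no zeros. Such a surface satisfies (A 3.1), with $D$ the graph of $g$.

**Theorem 3.2** Under either sampling scheme, let $u_n=p_n^{\gamma+o(1)}$ with $0<\gamma<1$.

(a) If (A 3.1) holds and $D$ has upper box dimension less than $1+\gamma$, then $d_H(\hat D_n,D)\to0$ almost surely. This includes graph surfaces with $g$ Hölder of order $\alpha>1-\gamma$.

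(b) Suppose that $K_1,K_2\in C^\infty(R^2)$, $h_n=p_n^{1+o(1)}$ and $Nh_nu_n^2\ge1$ for large $n$. For each $0<\alpha<1-\gamma$ there is a function $g$, Hölder of order $\alpha$, such that every surface (3.2) built on $g$ has $\hat D_n=\emptyset$ for infinitely many $n$, almost surely.

The proof is in Appendix C. The graph in (b) has upper box dimension at most $2-\alpha$. Under the conditions of (b), the critical dimension is thus exactly $1+\gamma$, whether two directions or all directions are searched.

A stronger failure is possible. Call $g$ *invisible* if, for every choice of $f_0$ and $f_1$ in (3.2), almost surely $\hat D_n=\emptyset$ for **all** large $n$. The jump size $f_1$ may be arbitrarily large.

**Theorem 3.3** Under point sampling, suppose that for some $\epsilon>0$ and all large $n$,

$$Nh_nu_n^2\ge N^\epsilon.\tag{3.3}$$

Then an invisible continuous function exists if and only if $u_n/p_n\to\infty$.

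The proof is in Appendix D.

**Remark 3.2** The bandwidth and significance level conditions in Theorem 3.1 of Qiu (2002) give

$$u_n\to0,\qquad h_n=o(p_n),\qquad p_n=o(u_n),\qquad (Nh_n^2p_n)^{-1}=o(u_n).$$

These imply (A 2.1) for large $n$, and his equation (B.1) with $f=0$ gives (A 2.2) for the two-direction procedure. They also imply that $Nh_nu_n^2$ eventually exceeds both $1/h_n$ and $Nh_n^3$, and hence $N^{1/4}$. On the regular grid, every tuning allowed by that theorem therefore has an invisible curve. There is no conflict with the theorem, which makes no claim near singular points.

The data do contain enough information to locate an invisible curve. For a block $Q$ of $k\times k$ adjacent design points, with $k=\lfloor\sqrt N\rfloor$, let $s^2(Q)$ be the sample variance of its observations. Let $\tilde D_n$ be the union of the blocks with $s^2(Q)\ge\min_{Q'}s^2(Q')+1/\log n$. This is a version of the familiar local variance filter.

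**Proposition 3.1** Under point sampling with i.i.d. Gaussian errors, $d_H(\tilde D_n,D)\to0$ almost surely for every graph surface.

The proof is at the end of Appendix D.

## 4 Invisible Curves Under Pixel Averaging

The construction for Theorem 3.3 exploits the freedom to prescribe $g$ at the rational numbers. Pixel averaging removes that freedom and changes the answer.

**(A 4.1)** $u_n/\omega(p_n)$ is bounded away from $0$ and $\infty$, where $\omega:(0,1]\to(0,1]$ is nondecreasing and $\omega(t)/t$ is nonincreasing. The ratios $p_{N^2}/p_{(N+1)^2}$ are bounded.

**Theorem 4.1** Assume pixel averaging and (A 4.1).

(a) Suppose that $\int_0^1\omega(t)^2dt/t<\infty$. Let $f=f_0+f_1I_E$, with $f_0,f_1$ as in (3.2) and $E$ any measurable set. Almost surely, every open disc $B\subset\Omega$ with $0<|E\cap B|<|B|$ meets $\hat D_n$ for infinitely many $n$. In particular, no continuous function is invisible.

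(b) Suppose that $\int_0^1\omega(t)^2dt/t=\infty$. Then an invisible continuous function exists.

The proof is in Appendix E.

**Remark 4.1** Take mirror-image kernels, square windows of side $(\log n)^a$ pixels with $a>1/2$, and $u_n=C_0\{\log n/(nh_np_n)\}^{1/2}$. Then $\omega(t)\asymp\{\log(1/t)\}^{1/2-a}$ near zero. Under pixel averaging, invisible curves exist exactly when $a\le1$.

**Remark 4.2** With uniform kernels, the proof of (b) gives a continuous $g$ for which the densities of $\{y<g(x)\}$ on adjacent squares of side $t$ differ by $o(\omega(t))$, uniformly. This region is a smooth set. By Theorem 1 of Nicolau and Seco (2011), its boundary has Hausdorff dimension 2.

## 5 Concluding Remarks

In the settings studied here, the existence of invisible curves is decided by the relation between the threshold and the window length, and by the way pixels are sampled. Extra search directions do not change these criteria, although they can improve detection at individual points and in finite samples.

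Three limitations should be noted. First, Theorem 3.1 gives no convergence rate, unlike the results of Qiu (2002) and Henneuse (2024) for more regular curves. Second, Theorem 4.1(a) guarantees detection only along a subsequence, and Theorem 3.2(b) shows that detection at all large $n$ can fail. Third, the dimension $1+\gamma$ is proved sharp only under the conditions of Theorem 3.2(b). For discontinuous kernels or strongly elongated windows, the critical value may be larger.

## Appendix

### A Preliminary Estimates

We write $h,p,u$ for $h_n,p_n,u_n$ and take $n$ large, so that $Nh\ge4$. The constants $C,c>0$ and the order terms are uniform in $n$, the location and the orientation. Define

$$R_{n,\theta}F(z)=\int\psi_{n,\theta}(v)F(z+v)\,dv.$$

We abbreviate the two operators to $S$ and $R$. Let $f_n$ equal $f_{ij}$ on $\Delta_{ij}$ and zero elsewhere, and write $Sf$ for $S$ applied to $(f_{ij})$.

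Each kernel is Lipschitz on a rectangle and zero outside it. Hence

$$\int\sup_{|t|\le s}|K_{n,\theta}(v+t)-K_{n,\theta}(v)|\,dv\le Cs/h,\qquad 0<s\le h.$$

Taking $s=4/N$ gives

$$Sf(z')=Rf_n(z)+O(1/(Nh))\qquad\text{if }|z-z'|\le2/N.\tag{A.1}$$

Under pixel averaging, the same estimate gives (A.1) with $f$ in place of $f_n$. For $z\in\Omega_n$, it also shows that the weights of each one-sided average sum to $1+O(1/(Nh))$. All these errors are $o(u)$. Consequently, under either sampling scheme and for Lipschitz $f_0,f_1$,

$$S(f_0+f_1I_E)(z)=f_1(z)\,SI_E(z)+O(p)+o(u),\qquad z\in\Omega_n.\tag{A.2}$$

When $p=o(u)$, it follows from (A.2) and (A 2.2) that $\hat D_n$ is eventually empty along any sequence of $n$ on which $SI_E=o(u)$ uniformly.

Let $\kappa=\int y\,(K_2-K_1)(x,y)\,dx\,dy>0$. Either alternative in (A 2.1) gives

$$\int\psi_{n,\theta}=0,\qquad\int v\,\psi_{n,\theta}(v)\,dv=p\{\kappa e+o(1)\}.\tag{A.3}$$

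**Lemma A.1** Let $a=(he_1',pe_1)$, where the subscript denotes the first coordinate, and let $w=|a|\in[h,p]$. For either kernel, the marginal $\bar K(x)=\int K_{n,\theta}(x,y)\,dy$ vanishes outside $[-2w,2w]$. It has a version whose supremum and total variation are at most $C/w$.

*Proof.* If $X$ has density $K$, then $|X|\le2$ and $a\cdot X$ has density $\bar K$. Translating $X$ by $ta/w^2$ translates $a\cdot X$ by $t$, and changes the density of $X$ by at most $C|t|/w$ in $L^1$. Thus $\|\bar K(\cdot+t)-\bar K\|_1\le C|t|/w$. This bounds the variation, and hence the supremum. ∎

**Lemma A.2** Suppose that $|\sum_{i\in I}Y_{ij}|\le M\sqrt{\#I}$ for every row $j$ and every interval $I$ of indices. Then $|SY(z)|\le CM/\sqrt{Nh}$ on $\Omega_n$.

*Proof.* The two windows form a rectangle. It meets row $j$ in $\lambda_j$ consecutive design points, where $\sum_j\lambda_j\le Cnhp$ and at most $CNp$ of the $\lambda_j$ are nonzero. Along a row, the weights have supremum and total variation at most $C/(nhp)$. Summation by parts and the Cauchy–Schwarz inequality give

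$$|SY(z)|\le\frac{CM}{nhp}\sum_j\sqrt{\lambda_j}\le\frac{CM}{nhp}(Np\cdot nhp)^{1/2}=\frac{CM}{\sqrt{Nh}}.\qquad∎$$

We now verify Remark 2.1. For fixed $z$ and $\theta$, the squared weights sum to at most $C/(nhp)$. So $P(|S\varepsilon(z)|>u/4)\le2n^{-6}$ if $C_0$ is large. The orientations form two circles. For fixed $z$, there are $O(n)$ angles at which a design point enters or leaves a window. Between these angles each weight is Lipschitz in the angle, with constant $C/(nh^2)\le C$. Take these angles and an $n^{-3}$-net of each intervening open arc, making $O(n^3)$ orientations. The approximation error is at most $Cn^{-3}\sum|\varepsilon_{ij}|=o(u)$ almost surely. A union bound and the Borel–Cantelli lemma give (A 2.2) with $\rho=1/2$.

In the proofs of the four theorems, we work on the event in (A 2.2).

### B Proof of Theorem 3.1

The hypotheses give $|D^p|\to0$, so $|D|=0$. Also $|D^{3p}|\le25|D^p|$. Indeed, about the points of a maximal $2p$-separated subset of $D$, the discs of radius $p$ are disjoint and those of radius $5p$ cover $D^{3p}$.

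**Step 1.** Let $z\in\Omega_n\setminus D^{3p}$. On the windows at $z$ we have $|f_n-f(z)|\le L(b_n+\sqrt2/N)$, and $b_n\le\sqrt5\,p/2$. Therefore

$$|Rf_n(z)|\le3Lp,\qquad |Sf(z)|\le3Lp+o(u).\tag{B.1}$$

Since $\limsup3Lp/u<1-\rho$, eventually $\hat D_n\subset D^{3p}$.

**Step 2.** Let $B$ be an open disc centered on $D$. We show that $B$ meets $\hat D_n$ for all large $n$. Suppose instead that $B\cap\hat D_n=\emptyset$ along a subsequence. Put $U=B\cap(0,1)^2$ and take $\phi\in C_c^\infty(U)$ and $\theta\in\Theta$.

At the design points in $B\cap\Omega_n$ we have $|Sf|\le2u$. By (A.1), $|Rf_n|\le3u$ on the support of $\phi$. Use this bound inside $D^{3p}$ and (B.1) outside it. Then (3.1) gives

$$\frac1p\Big|\int\phi\,Rf_n\Big|\le3L\|\phi\|_1+3\|\phi\|_\infty\frac up|D^{3p}|=3L\|\phi\|_1+o(1).$$

On the other hand, $f_n\to f$ boundedly and almost everywhere. By (A.3) and Taylor's formula,

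$$\frac1p\int\phi\,Rf_n=\int f_n(z)\,\frac1p\int\psi_{n,\theta}(v)\phi(z-v)\,dv\,dz\longrightarrow-\kappa\int f\,\partial_e\phi.$$

Thus $|\int f\,\partial_e\phi|\le3L\|\phi\|_1/\kappa$ for all $\phi$ and for two linearly independent vectors $e$. So $f$ has a bounded weak gradient on $U$, and equals a continuous function almost everywhere there. Both functions are continuous on the open set $U\setminus D$, so they agree on it. This contradicts (A 3.1)(ii).

Cover $D$ by finitely many discs of any given radius. The two steps then prove the theorem. ∎

Step 2 used the lower bound on $u/p$ only to obtain $|D|=0$. If $|D|=0$, that step applies along any subsequence on which (3.1) holds.

### C Proof of Theorem 3.2

If $D$ has upper box dimension $d<1+\gamma$, then $|D^p|\le p^{2-d+o(1)}=o(p/u)$. Since $u/p\to\infty$, Theorem 3.1 gives (a). The graph of a function that is Hölder of order $\alpha\le1$ has upper box dimension at most $2-\alpha$.

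For (b), choose $0<\eta<\gamma$ with $\alpha(1+\eta)<1-\gamma$. Let $T(x)$ be twice the distance from $x$ to the nearest integer. For a sequence $n_\ell$, put

$$t_\ell=p_{n_\ell}^{1+\eta},\qquad g(x)=\frac14+\sum_{\ell\ge1}t_\ell^\alpha\,T(x/t_\ell).$$

Take the sequence so sparse that the following hold:

- $t_{\ell+1}\le t_\ell/2$ and $\sum t_\ell^\alpha\le1/2$;
- the partial sum $g_{\ell-1}$ has Lipschitz constant at most $\log(1/p_{n_\ell})$;
- $\sum_{j>\ell}t_j^\alpha\le p_{n_\ell}$.

Then $|g(x)-g(x')|\le\sum t_\ell^\alpha\min(1,2|x-x'|/t_\ell)\le C|x-x'|^\alpha$.

Let $n=n_\ell$, $t=t_\ell$ and $z=(x,y)\in\Omega_n$. Define

$$v=\frac{y-g_{\ell-1}(x)}{t^\alpha},\qquad\delta=\frac{4p+3p\log(1/p)}{t^\alpha}+\frac2{Nt},\qquad P_\pm=\{x':T(x'/t)>v\mp\delta\}.$$

Every pixel meeting the windows at $z$ lies within $3p$ of $z$, and $T(\cdot/t)$ varies by at most $2/(Nt)$ across a pixel. Hence, on these windows,

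$$I_{P_-}(x')\le(I_E)_n(x',y')\le I_{P_+}(x').$$

The first term of $\delta$ is $o(u)$ by the choice of $\eta$. The second is at most $2u^2h/t=u\,p^{\gamma-\eta+o(1)}$, which is also $o(u)$.

The sets $P_\pm$ have period $t$, and their densities $\pi_\pm$ differ by at most $2\delta$. For each integer $r$, the function $I_{P_\pm}-\pi_\pm$ has an $r$-fold primitive bounded by $t^r$. Also $\|\partial_x^rK_{n,\theta}\|_1\le C_rh^{-r}$. Integration by parts shows that the average of $I_{P_\pm}$ against either kernel is $\pi_\pm+O((t/h)^r)$. This error is $o(u)$ when $r\eta>\gamma$.

Both one-sided averages of $(I_E)_n$ therefore lie in one interval of length $o(u)$. Now apply (A.1) and (A.2). ∎

### D Proofs of Theorem 3.3 and Proposition 3.1

A continuous graph is compact and has area zero, so $|D^p|\to0$. If $u/p$ is bounded along a subsequence, (3.1) holds along it. By Step 2 of Appendix B, no $g$ is invisible.

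Now suppose that $u/p\to\infty$. We construct a continuous $g$ whose values at the rationals are independent random perturbations of slowly varying functions.

**Step 1. The construction.** Put $\beta_j=(3/4)^j/16$. Then

$$\sum_{j\ge0}\beta_j=\frac14,\qquad\sum_{j\ge\ell+2}\beta_j=3\beta_{\ell+1}.\tag{D.1}$$

Let $N_{-2}=N_{-1}=N_0=1$ and $\Lambda_\ell=N_{\ell-2}^2/\beta_{\ell+1}$. For $\ell=2,3,\dots$ in turn, choose an integer $N_{\ell-1}>N_{\ell-2}$ such that

$$\Lambda_\ell\,p_n\le u_n/\ell\qquad\text{whenever }N>N_{\ell-1}.\tag{D.2}$$

Let $Q_0=\{0,1\}$. For $\ell\ge1$, let $Q_\ell$ consist of the rationals in $[0,1]$ with reduced denominator in $(N_{\ell-1},N_\ell]$. Attach to the rationals independent variables $\xi_q$, uniform on $[-1,1]$.

Set $G_0=G_1=0$. For $j\ge2$, let $G_j$ be the piecewise linear function with knots $Q_0\cup\dots\cup Q_{j-2}$ and values

$$G_j(q)=\frac{\beta_j}{3\beta_{\ell+1}}\{\beta_{\ell+1}\xi_q-G_{\ell+1}(q)\},\qquad q\in Q_\ell,\quad\ell\le j-2.$$

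The recursion is well defined because $\ell+1<j$. By induction, $\|G_j\|_\infty\le\beta_j$. Hence $g=1/2+\sum_jG_j$ is continuous, with values in $[1/4,3/4]$.

Write $c_\ell=1/2+\sum_{j\le\ell}G_j$. For $q\in Q_\ell$, (D.1) gives $\sum_{j\ge\ell+2}G_j(q)=\beta_{\ell+1}\xi_q-G_{\ell+1}(q)$. The term $G_{\ell+1}(q)$ therefore cancels, and

$$g(q)=c_\ell(q)+\beta_{\ell+1}\xi_q,\qquad q\in Q_\ell.\tag{D.3}$$

The function $c_\ell$ depends only on the variables attached to $Q_0,\dots,Q_{\ell-2}$. Its knots are at least $N_{\ell-2}^{-2}$ apart, so its Lipschitz constant is at most $N_{\ell-2}^2/2$. With $H$ the distribution function of $\xi_q$, the function

$$F_\ell(x,y)=H\big(\{c_\ell(x)-y\}/\beta_{\ell+1}\big)$$

has Lipschitz constant at most $\Lambda_\ell$.

**Step 2. The random part.** For $i/N\in Q_\ell$, let $X_{ij}=I_E(z_{ij})-F_\ell(z_{ij})$. Enumerate the rationals by increasing reduced denominator. By (D.3), $X_{ij}$ is determined by $\xi_{i/N}$ and the earlier variables, and it has conditional mean zero given the earlier ones. For fixed $N$ and $j$, the $X_{ij}$ taken in this order are thus martingale differences bounded by 1. For any interval $I$ of indices, Azuma's inequality gives

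$$P\Big(\Big|\sum_{i\in I}X_{ij}\Big|>4\sqrt{\#I\,\log N}\Big)\le2N^{-8}.$$

There are at most $N^3$ pairs $(I,j)$. By the Borel–Cantelli lemma, we can fix a realization of $(\xi_q)$ for which none of these events occurs when $N$ is large. The function $g$ is now deterministic, and Lemma A.2 gives

$$|SX(z)|\le C\{\log N/(Nh)\}^{1/2}.\tag{D.4}$$

**Step 3. The arithmetic part.** Neighboring columns may belong to different sets $Q_\ell$, so we must show that the denominators are evenly spread. Let $d_i$ be the reduced denominator of $i/N$. For $d\mid N$, Möbius inversion gives

$$I\{d_i=d\}=\sum_{d'\mid d}\mu(d/d')\,I\{N/d'\text{ divides }i\}.$$

Put $\pi_d=\varphi(d)/N$, where $\varphi$ is Euler's function, so that $\sum_{d\mid N}\pi_d=1$. Let $Y^d_{ij}=I\{d_i=d\}-\pi_d$. The number of multiples of $N/d'$ in an interval $I$ differs from $\#I\,d'/N$ by at most 1. Hence $|\sum_{i\in I}Y^d_{ij}|\le\tau(N)$, the number of divisors of $N$. Lemma A.2 gives

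$$|SY^d(z)|\le C\tau(N)/\sqrt{Nh}.\tag{D.5}$$

**Step 4. Conclusion.** Let $N_{\ell-1}<N\le N_\ell$. For $d\mid N$, let $\ell(d)\le\ell$ be the index of the set containing the fractions with reduced denominator $d$. Replacing each $F_{\ell(d)}$ on the windows by its value at $z\in\Omega_n$ gives

$$SI_E(z)=SX(z)+\sum_{d\mid N}F_{\ell(d)}(z)\{SY^d(z)+\pi_d\,S1(z)\}+O(\Lambda_\ell p).$$

Here $0\le F_{\ell(d)}\le1$ and $S1(z)=O(1/(Nh))$. By (D.2), (D.4) and (D.5),

$$|SI_E(z)|\le C\,\frac{\sqrt{\log N}+\tau(N)^2}{\sqrt{Nh}}+\frac{Cu}{\ell}.$$

The divisor bound states that $\tau(N)=O(N^\delta)$ for every $\delta>0$ (Hardy and Wright 1979, Theorem 315). With (3.3), it shows that the right side is $o(u)$. By (A.2), $g$ is invisible. ∎

*Proof of Proposition 3.1.* Let $\pi(Q)$ be the fraction of the points of $Q$ that lie in $E$, let $z_Q$ be any point of $Q$, and let $\sigma^2$ be the error variance. The variance of the values of $f$ on $Q$ is $f_1(z_Q)^2\pi(Q)\{1-\pi(Q)\}+O(k/N)$. Gaussian and chi-square tail bounds over at most $n$ blocks give, almost surely and uniformly in $Q$,

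$$s^2(Q)=\sigma^2+f_1(z_Q)^2\pi(Q)\{1-\pi(Q)\}+O\big(k/N+\sqrt{\log n}/k\big).$$

The error is $o(1/\log n)$. Blocks whose convex hull misses $D$ exist and have $\pi(Q)\in\{0,1\}$. So the minimum is $\sigma^2+o(1/\log n)$, and eventually none of these blocks is selected.

In any fixed disc centered on $D$, for large $n$ a block can be moved one row at a time from below the graph to above it. Each move changes $\pi(Q)$ by at most $1/k$. Some block in the disc thus has $\pi(Q)\in[1/3,2/3]$ and is selected. Compactness of $D$ completes the proof. ∎

### E Proof of Theorem 4.1

**Proof of (a).** Suppose that $B\cap\hat D_n=\emptyset$ for all large $n$. Choose in $B$ a density point of $E$ and a density point of its complement. Let $B'\subset B$ be a closed disc containing both in its interior. By (A.1), (A.2) and $p\le C\omega(p)$,

$$|R_{n,\theta}I_E|\le C\omega(p_n)\quad\text{on }B',\qquad\theta\in\Theta,\ n\text{ large}.\tag{E.1}$$

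For every small $r$, continuity gives a point $z_r$ on the segment between the density points such that $E$ fills exactly half of the disc $B(z_r,r)$. Let $\chi$ be a $[0,1]$-valued, $1/r$-Lipschitz function that equals 1 on $B(z_r,3r)$ and vanishes outside $B(z_r,4r)\subset B'$. Put $G=\chi I_E$. The constants below do not depend on $r$.

For $p\le r$, we have $RG=\chi\,RI_E+O(p/r)$, and $RG$ vanishes outside $B(z_r,6r)$. By (E.1),

$$\|RG\|_2^2\le Cr^2\{\omega(p)^2+p^2/r^2\}.$$

By (A.3), the Fourier multiplier of $R$ is $ip\{\kappa e+o(1)\}\cdot\zeta+O(p^2|\zeta|^2)$. For two non-parallel search directions, the squared moduli of the multipliers therefore sum to at least $cp^2|\zeta|^2$ on $|\zeta|\le c_0/p$, for some $c_0>0$. By (A 4.1), each small $s$ admits a large $n$ with $cs\le p_n\le s$. Plancherel's identity now gives

$$\int_{|\zeta|\le c_0/s}s^2|\zeta|^2|\hat G(\zeta)|^2d\zeta\le Cr^2\{\omega(s)^2+s^2/r^2\},\qquad0<s\le r.\tag{E.2}$$

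Let $J(r)=\sum_{j\ge0}\omega(2^{-j}r)^2$, which tends to zero with $r$ by hypothesis. Use (E.2) on $|\zeta|\le c_0/s$. For $j\ge1$, use it with $2^{-j}s$ in place of $s$ on the annulus $2^{j-1}c_0/s<|\zeta|\le2^jc_0/s$. For $|t|\le s\le r$, this yields

$$\|G(\cdot+t)-G\|_2^2\le C\int\min(s^2|\zeta|^2,1)|\hat G(\zeta)|^2d\zeta\le Cr^2\{J(r)+s^2/r^2\}.$$

Let $|v|\le2r$, and split the translation by $v$ into $\nu\ge2$ equal steps. On $B(z_r,3r)$ the function $G=I_E$ takes only the values 0 and 1, so its absolute differences equal their squares. Taking $s=2r/\nu$ gives

$$\int_{B(z_r,r)}|I_E(z+v)-I_E(z)|\,dz\le\nu\|G(\cdot+v/\nu)-G\|_2^2\le Cr^2\{\nu J(r)+1/\nu\}.$$

Integrate over $|v|\le2r$. Since $E$ fills half of $B(z_r,r)$, the left side becomes at least $(\pi r^2)^2/2$. Hence $1\le C\{\nu J(r)+1/\nu\}$. Letting $r\to0$ and then $\nu\to\infty$ gives a contradiction. ∎

**Proof of (b).** Put $\omega_k=\omega(2^{-k})$, so that $\sum\omega_k^2=\infty$. This forces $\omega(t)/t\to\infty$ as $t\to0$, and hence $p=o(u)$. By (A.1) and (A.2), it suffices to find $g$ with $RI_E=o(\omega(p))$ uniformly.

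We use the central limit theorem of Salem and Zygmund (1947) in the following form. If $(a_j)$ is bounded and $A_M^2=\frac12\sum_{j=J}^Ma_j^2\to\infty$, then $A_M^{-1}\sum_{j=J}^Ma_j\cos(2\pi2^jx)$ converges in distribution to $N(0,1)$ under Lebesgue measure on $[0,1]$.

**Step 1. A building block.** For every $\eta>0$ and integer $J\ge1$, there is a Lipschitz function $V:R\to[0,1]$, with period $2^{-J}$, such that

$$\|V(\cdot+2^{-k})-V\|_\infty\le\eta\,\omega_k\quad(k\ge0),\qquad|\{x\in[0,1]:V(x)\in I\}|\le|I|+\eta\tag{E.3}$$

for all intervals $I$.

To prove this, let $a_j=\omega_j-\omega_{j-1}/2$, which lies in $[0,1]$ by (A 4.1). Telescoping gives

$$\sum_{j=1}^ka_j2^{j-k}=\omega_k-2^{-k}\omega_0.$$

If $(a_j)$ were square summable, Young's convolution inequality would make $(\omega_k)$ square summable. So $A_M\to\infty$. With $\Phi$ the standard normal distribution function, take

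$$V(x)=\Phi\Big(A_M^{-1}\sum_{j=J}^Ma_j\cos(2\pi2^jx)\Big).$$

Translation by $2^{-k}$ leaves the terms with $j\ge k$ unchanged. It therefore changes $V$ by at most $3A_M^{-1}\sum_{j<k}a_j2^{j-k}\le3\omega_k/A_M$. Also, the distribution function of $V$ converges uniformly to that of the uniform law. Thus (E.3) holds for large $M$.

**Step 2. The construction.** Start from $g_0=1/4$, $s_1=1/4$ and $k_0=0$. Given $s_\ell$ and a Lipschitz constant $\Lambda_{\ell-1}\ge1$ for $g_{\ell-1}$, make the following choices in order.

1. Choose $k_\ell>k_{\ell-1}$ with $\Lambda_{\ell-1}2^{-k_\ell}\le4^{-\ell}s_\ell\,\omega_{k_\ell}^2$. This is possible because $2^k\omega_k^2$ is unbounded.
2. Put $s_{\ell+1}=2^{-\ell}s_\ell\,\omega_{k_\ell}$ and $\eta_\ell=2^{-\ell}s_{\ell+1}$.
3. Choose $J_\ell\ge k_\ell$ such that $2^{-J_\ell}\le h_n$ for the finitely many $n$ with $p_n\ge2^{-k_\ell}$.
4. Take $V_\ell$ from Step 1 with parameters $\eta_\ell$ and $J_\ell$, and put $g_\ell=g_{\ell-1}+s_\ell V_\ell$.

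Since $s_{\ell+1}\le s_\ell/2$, the limit $g$ is continuous on $R$, with values in $[1/4,3/4]$. The first two choices and the monotonicity of $\omega(t)/t$ give

$$\Lambda_{\ell-1}t\le\eta_\ell\,\omega(t),\qquad0<t\le2^{-k_\ell}.\tag{E.4}$$

The constants below do not depend on $\ell$ or $y$.

**Step 3. The function is rarely close to a given level.** Let $2^{-k_{\ell+1}}\le t\le2^{-k_\ell}$. We claim that, for every $y$ and every interval $I$ with $|I|\ge2^{-J_{\ell+1}}$,

$$|\{x\in I:|g(x)-y|\le2\eta_\ell\,\omega(t)\}|\le C2^{-\ell}\omega(t)|I|.\tag{E.5}$$

Cover $I$ by periods of $V_{\ell+1}$ of total length at most $2|I|$. On each period, $g_\ell$ varies by at most $\Lambda_\ell2^{-k_{\ell+1}}\le s_{\ell+2}$, and $0\le g-g_{\ell+1}\le2s_{\ell+2}$. On that period, the condition in (E.5) confines $V_{\ell+1}(x)$ to an interval of length at most

$$\frac{4\eta_\ell\,\omega(t)+3s_{\ell+2}}{s_{\ell+1}}\le C2^{-\ell}\omega(t).$$

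Also $\eta_{\ell+1}\le2^{-\ell}\omega(t)$. The claim follows from (E.3).

**Step 4. Adjacent intervals have nearly equal densities.** Let $E_y=\{x:g(x)>y\}$, and let $U_k$ be the function obtained by averaging $I_{E_y}$ over the dyadic intervals of length $2^{-k}$.

For $k_\ell\le k\le k_{\ell+1}$, the functions $V_j$ with $j>\ell$ have period $2^{-k}$. By (E.3) and (E.4),

$$\|g(\cdot+2^{-k})-g\|_\infty\le2\eta_\ell\,\omega_k.$$

So $I_{E_y}(x+2^{-k})\ne I_{E_y}(x)$ only if $|g(x)-y|\le2\eta_\ell\,\omega_k$. By (E.5), adjacent values of $U_k$ differ by at most $C2^{-\ell}\omega_k$. Applying this with larger $\ell$ extends the bound to all $k\ge k_\ell$. It follows that

$$\|U_{j+1}-U_j\|_\infty\le C2^{-\ell}\omega_k,\qquad j\ge k\ge k_\ell.\tag{E.6}$$

**Step 5. The response of a window.** Let $2^{-k_{\ell+1}}\le p<2^{-k_\ell}$ and $z=(x,y)$. Take $w$ from Lemma A.1, and put $\bar\psi=\bar K_2-\bar K_1$. By the third choice in Step 2, $w\ge h\ge2^{-J_{\ell+1}}$.

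On the windows at $z$, $I_E(x',y')$ differs from $I_{E_y}(x')$ only if $|g(x')-y|\le2p$. By (E.4), $2p\le2\eta_\ell\,\omega(p)$. Apply (E.5) with $t=p$ and $I=[x-2w,x+2w]$, and use $\bar K\le C/w$. This gives

$$RI_E(z)=\int I_{E_y}(x')\bar\psi(x'-x)\,dx'+O(2^{-\ell}\omega(p)).$$

Choose $k$ with $2^{-k}\le w<2^{1-k}$. Then $k\ge k_\ell$ and $\omega_k\le\omega(p)$. Expand $I_{E_y}=U_k+\sum_{j\ge k}(U_{j+1}-U_j)$, where the partial sums converge boundedly and almost everywhere.

The function $\bar\psi(\cdot-x)$ has integral zero, and its support meets a bounded number of dyadic intervals of length $2^{-k}$. By Step 4, $U_k$ contributes at most $C2^{-\ell}\omega_k$ to the integral. Each $U_{j+1}-U_j$ has mean zero on every dyadic interval of length $2^{-j}$. By (E.6) and the variation bound in Lemma A.1, it contributes at most $C2^{-\ell}\omega_k2^{-j}/w$. Summing over $j\ge k$ gives

$$|RI_E(z)|\le C2^{-\ell}\omega(p).$$

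Since $\ell\to\infty$ with $n$, the function $g$ is invisible. ∎

Step 5 also applies to square windows $h=p=t$ of every small side $t$, because $J_{\ell+1}\ge k_{\ell+1}$. This proves the density statement in Remark 4.2.
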